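# Sample Sizes for Learning k-Acceptable Languages from Random Examples over Totally Ordered Alphabets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A k-acceptable language is recognized by a deterministic automaton with at most k edges per state, labelled by intervals that need not cover the alphabet. These languages have characteristic sets whose size is independent of the alphabet. We determine the role of the alphabet when the examples are random. Let the alphabet be totally ordered with N letters, let strings have length at most ℓ, and put t = min(N, ℓ).

For every fixed transition graph with unknown intervals, the Vapnik–Chervonenkis dimension is ρ log₂ t + O(log log t), and it is bounded when ρ = 0. Here ρ is an explicit integer computable from the graph in linear time.

We also consider positive examples alone, drawn uniformly from the target strings of one length. For a fixed graph and a sufficiently small fixed error, the number needed is O(1), Θ(log log t) or Θ(log t), according as the number of accepting paths has bounded, polynomial or exponential growth. For the whole class with n states, k ≥ 2 and t ≥ (8nk)², it is Θ(nk log t). These bounds count examples. Polynomial running time is obtained only for a fixed graph.

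## 1. INTRODUCTION

Grammatical inference asks how an automaton or a grammar can be recovered from examples of its language, and how many examples this takes. Gold introduced identification in the limit [1] and later added bounds on time and data [2]. De la Higuera [3] formalized the bound on data through characteristic sets, whose presence in a sample guarantees a correct answer.

When the letters are musical pitches or discretized measurements, the alphabet is large and ordered. For this situation de la Higuera [4] proposed the k-edge deterministic finite automaton (k-DFA). Jitpattanakul and Surarerks [5] gave characteristic sets of size O(n³k) for k-DFAs with n states. They concluded that the amount of data is governed by k rather than by the alphabet, and they left learning from positive examples for future work. Later work on interval automata includes query learning by Mens and Maler [6], and characteristic sets by Fisman, Frenkel and Zilles [7] and by Habermehl and Loulergue [8].

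A characteristic set is chosen by someone who knows the target, so these results do not say whether the alphabet matters for random data. For labelled random examples, the sample size is determined by the Vapnik–Chervonenkis (VC) dimension. Ishigami and Tani [9] showed that this dimension is (N − 1 + o(1)) n log n for ordinary automata over a fixed alphabet of N letters. For k-DFAs, routine counting gives the upper bound O(nk log(nkt)). Lower bounds logarithmic in the input length are known for particular classes, such as recurrent threshold networks [10] and multi-instance classifiers [11]. For positive examples, Clark and Thollard [12] learn probabilistic automata with distinguishable states from a sample polynomial in N. To our knowledge, no earlier work determines which automata need the logarithm, or what its coefficient is.

This paper answers both questions for every transition graph over a totally ordered alphabet. It also gives a complete classification for uniformly random positive examples. In the following table the graph is fixed and the error is a small constant.

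| Growth of accepting paths | VC dimension (Theorem 1) | Positive examples needed (Theorem 2) |
|---|---|---|
| bounded (ρ = 0) | O(1) | O(1) |
| polynomial (ρ ≥ 1) | ρ log t + O(log log t) | Θ(log log t) |
| exponential (ρ ≥ 1) | ρ log t + O(log log t) | Θ(log t) |

For strings of unrestricted length, independence of the alphabet therefore survives exactly in the first row. Some assumption on the source of positive examples is unavoidable. For k, N ≥ 2 the k-acceptable languages include all regular languages over two letters, and these are not identifiable from arbitrary positive data [1].

Section 2 gives the definitions, including that of ρ. Section 3 presents a learning algorithm for positive examples. Section 4 proves the upper and lower bounds. Section 5 discusses their scope, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Basic Definitions and Notations

The alphabet is Σ = {0, 1, …, N − 1} with its usual order. An interval is a set of consecutive letters, possibly empty. We consider strings of length at most ℓ, where ℓ = ∞ is allowed, and assume t = min(N, ℓ) ≥ 4. Logarithms are to base 2, and △ denotes symmetric difference. Constants in asymptotic notation may depend on the transition graph unless they are called absolute.

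An *upper record* of a sequence is a term larger than all earlier terms. A *lower record* is a term smaller than all earlier terms.

### 2.2 k-Acceptable languages and transition graphs

A *transition graph* G is a directed graph with n states and m ≥ 1 edges, an initial state q₀, and a set F of accepting states. Loops and parallel edges are allowed. An *accepting path* leads from q₀ to F and may repeat states. We assume that every state lies on an accepting path.

A *labelling* I assigns an interval I(e) to each edge e, so that edges with the same source receive disjoint intervals. A string is accepted if it can be read along an accepting path, which is then unique and is called its *run*. As in [4, 5], the intervals at a state need not cover Σ. A letter with no edge causes rejection.

We write L(I) for the accepted language, and 𝓛(G) for the class of all languages L(I) on G. A labelled graph with at most k edges leaving each state is a *k-DFA*, and its language is *k-acceptable*.

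A *component* is a strongly connected component. We distinguish three kinds of edges:

- An edge is *cyclic* if it lies on a cycle.
- It is a *bridge* if it is not cyclic but some cycle is reachable from its target.
- It is *terminal* otherwise.

Cyclic edges and bridges are called *long*. Let c(q) and b(q) be the numbers of cyclic edges and bridges leaving q. We define

**ρ = ρ(G) = Σ_{q : c(q) ≥ 1} min{ 2c(q), c(q) + b(q) − 1 }.**

This number is computable in linear time from the components.

We call G *bounded* if ρ = 0, *exponential* if c(q) ≥ 2 for some q, and *polynomial* otherwise. These are the familiar growth types for the number of accepting paths of a given length; compare [13].

If G is not exponential, every component containing a cycle is a simple cycle. If G is bounded, a path meets at most one such component. An accepting path is then determined by its length and its set of non-cyclic edges, so there are at most 2^m accepting paths of each length.

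**Example.** One state with one loop is a bounded graph. A state with a loop, followed by an edge to an accepting state with a loop, is a polynomial graph with ρ = 1. The running example of [5] has two states, each with a loop and an edge to the other. It is exponential, with ρ = 2.

### 2.3 Random examples for language learning

**Definition 1 (VC dimension).** A class 𝓛 *shatters* a set W of strings if every subset of W has the form W ∩ L with L ∈ 𝓛. We write V(𝓛) for the largest size of a shattered set of strings of length at most ℓ.

Suppose V(𝓛) ≥ 2, ε ≤ 1/8 and δ ≤ 1/100. Then Θ((V(𝓛) + log(1/δ))/ε) labelled examples are necessary and sufficient to reach error ε with probability 1 − δ under every distribution. The constants are absolute [14, 15].

**Definition 2 (positive sample size).** Let 0 < ε < 1. We write P(𝓛, ε) for the least s for which some learner, possibly randomized, has the following property. Let L ∈ 𝓛 and j ≤ ℓ, and suppose that the *slice* L′ = L ∩ Σ^j is nonempty. Given j and s independent uniform strings from L′, the learner returns, with probability at least 2/3, a set H ⊆ Σ^j such that |H △ L′| ≤ ε|L′|.

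This sampling model is studied for Boolean functions in [16].

## 3. LEARNING K-ACCEPTABLE LANGUAGES FROM POSITIVE EXAMPLES

Let I be the target labelling. The *e-letters* of an accepted string are the letters that its run reads on the edge e, in order. The *hull* of a sample is the labelling Î in which Î(e) is the smallest interval containing all e-letters of the sample. Since Î(e) ⊆ I(e), we have L(Î) ⊆ L(I). Every sample string has the same run under Î as under I.

The learner does not see the runs, so it searches through short descriptions of the hull. This uses the idea of sample compression [17]. Among consistent candidates it prefers the one with fewest strings, a standard rule used for automata in [18].

A *code* assigns to each of the 2m endpoints a sample string and an index in {0, …, J}. The index 0 declares the edge empty. A decoding function turns a code into a labelling. If decoding is undefined or does not produce a labelling, all edges are made empty.

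> **Algorithm HULL**
> *Input:* G and s strings of length j.
> 1. Decode every code.
> 2. Discard each labelling that rejects a sample string.
> 3. Return a remaining labelling that accepts the fewest strings of length j. If none remains, return any labelling.

The hypothesis H is the slice of the returned labelling. The decoding function depends on the type of G.

- The function **Rank** is used for exponential graphs, with J = t. Index i denotes the i-th smallest distinct letter of the named string.

- The function **Path** is used for bounded graphs, with J = 2^m. The index names an accepting path of length j. The lower (upper) endpoint of e is the smallest (largest) letter of the named string at the positions where this path uses e.

- The function **Record** is used for polynomial graphs, with J = ⌈12ms(1 + ln t)⌉. It treats the components in topological order. In each component C it treats the cyclic edges first, and then the edges leaving C.
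  - For an endpoint of a cyclic edge e, it reads the named string along the edges already decoded until it enters C. It then follows the cycle to the end of the string, ignoring labels, and lists the letters that fall on e. Index i denotes the i-th lower record of this list for a lower endpoint, and the i-th upper record for an upper endpoint.
  - For an endpoint of an edge leaving C, it reads the named string along the edges from earlier components and the cyclic edges of C. Index 1 denotes the first letter that cannot be read.

There are at most (s(J + 1))^{2m} codes, and the size of a slice is computable by dynamic programming. For fixed G and finite ℓ, the running time is therefore polynomial in s, ℓ and log N.

**Example.** Take the polynomial graph of Section 2.2, the target [3,8]\*[1,2][0,9]\*, and the sample {5476190, 6832554}. The endpoints 3 and 8 are the second lower record and the second upper record of the second string. Once [3,8] is known, the two strings get stuck at the letters 1 and 2, which give the middle edge. The first string then enters the last state with suffix 90. Its second lower record is 0 and its first upper record is 9.

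## 4. SAMPLE SIZES FOR LEARNING K-ACCEPTABLE LANGUAGES

### 4.1 Labelled examples

The upper bound rests on the fact that ρ cut points determine the run of every string, up to a bounded number of choices.

**Lemma 1.** *The languages in 𝓛(G) cut out at most*

(m + 1)^m · ((r + 1)t)^ρ · (2^m (r + 1))^{2m}

*subsets from any set of r strings of length at most ℓ.*

**Proof:** Let D be the set of letters occurring in the strings, so that |D| ≤ rt. Only the traces of the intervals on D matter.

Fix a labelling and a state q with c(q) ≥ 1. List the long edges from q with nonempty trace, in increasing order of their intervals. Cut D between each two adjacent edges of which at least one is cyclic. This takes at most min{2c(q), c(q) + b(q) − 1} cuts and divides D into at most m cells. Each listed cyclic edge lies in a cell that meets no other long edge from q.

The *frame* of the labelling consists of these cuts at all states, together with the cell of each cyclic edge or the information that its trace is empty. There are at most (m + 1)^m (rt + 1)^ρ frames.

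Fix a frame and one of the strings, w. We claim that a run of w, under any labelling with this frame, is determined by its set X of non-cyclic edges. The set X contains at most one edge leaving each component. The terminal edges form a suffix of the run, so X determines this suffix and the position where it starts. Before that position, suppose that the run reads a letter x at a state q. The edge taken is long. If x lies in the cell of a cyclic edge from q, that edge must be taken. Otherwise the edge taken is not cyclic, and it is the unique edge of X leaving q. This proves the claim.

Hence w has at most 2^m possible runs for the given frame. A labelling with this frame accepts w exactly when, for one of these runs, each edge e used by the run has an interval containing the smallest and the largest e-letter.

Over all r strings, each of the 2m endpoints is thus compared with at most 2^m r fixed letters. An empty interval can be represented by the lower endpoint N. One frame therefore yields at most (2^m r + 1)^{2m} subsets, and the bound follows. ∎

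For the lower bound we need to reunite two runs after they have separated. The next lemma uses the minimal-image argument familiar from the road coloring problem [19]. Maps are written on the right.

**Lemma 2.** *Let 𝓕 be a set of maps from a finite set C to itself, such that any element can be sent to any other by a composition of maps in 𝓕. Suppose that f, f′ ∈ 𝓕 agree outside one element q. Then some composition y satisfies qfy = qf′y = q.*

**Proof:** It suffices to merge qf and qf′, since the result can then be sent to q. Assume qf ≠ qf′.

Let y₀ be a composition whose image has the least possible size μ. Call the image of a composition *minimal* if it has size μ. Every composition is injective on a minimal image and sends it to a minimal image. In particular, some minimal image X contains q.

Put Y = (X ∖ {q})f. Then Xf = Y ∪ {qf} and Xf′ = Y ∪ {qf′} are minimal images. Their union has μ + 1 elements, so y₀ merges two of them. Since y₀ is injective on each of the two sets, the merged elements are qf and qf′. ∎

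**Lemma 3.** *V(𝓛(G)) ≥ ρ log t − O(1).*

**Proof:** Assume ρ > 0. Let Q∞ be the set of states from which a cycle is reachable. Each state of Q∞ has a long edge, and all long edges end in Q∞.

*Ordering the edges.* Order the long edges at each q ∈ Q∞. If b(q) ≤ c(q) + 1, do so with no two bridges adjacent. Otherwise put each cyclic edge between two bridges. A *joint* is the position between two adjacent edges. It is *active* if at least one of the two edges is cyclic. There are exactly ρ active joints.

A *group* is the set of joints between two consecutive cyclic edges of one state. Number all joints 1, …, d, respecting the order at each state, in three stages:

1. the joints that come after no cyclic edge of their state;
2. the groups, each numbered consecutively;
3. the remaining joints.

*The labellings.* Let r ≥ 1. Divide an initial part of Σ, in increasing order, into

a₀, Z₁, a₁, Z₂, …, Z_d, a_d,

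where each aᵢ is a single letter and each Zᵢ is a block of 2^r letters. Above a_d, reserve one letter for each terminal edge. This uses at most m·2^{r+1} letters.

For h = (h₁, …, h_d) ∈ Z₁ × ⋯ × Z_d, define a labelling I_h as follows. At q ∈ Q∞, remove from [a₀, a_d] the letters hᵢ for the joints i of q. Give the resulting intervals, in order, to the long edges of q. Give each terminal edge its reserved letter. The following properties are immediate.

**(a)** The letters aᵢ and the reserved letters select edges independently of h, and every edge is selected by one of them. So every path is spelled by a string independent of h, and each aᵢ acts as a map from Q∞ to itself.

**(b)** Let joint i belong to q. At every other state of Q∞, the letters aᵢ₋₁, aᵢ and all letters of Zᵢ select the same edge. At q, a letter z ∈ Zᵢ acts as aᵢ₋₁ if z < hᵢ, acts as aᵢ if z > hᵢ, and causes rejection if z = hᵢ.

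We claim that for every active joint i and every set A = {z₁, …, z_p} ⊆ Zᵢ, there is a string of length O(2^r) that I_h accepts exactly when hᵢ ∉ A. Let the joint belong to q, and let u spell a path from q₀ to q.

*Case 1: both edges at the joint are cyclic.* Then {i} is a group. Consider those letters among a₀, …, a_d that stand immediately before or after the blocks of a group. By the numbering, each of them selects a cyclic edge at every state that has one, and every cyclic edge is selected by one of them. They include aᵢ₋₁ and aᵢ.

Lemma 2 therefore applies to their action on the component of q. It gives a string y such that both aᵢ₋₁y and aᵢy lead from q back to q. Let v spell a path from q to F. By (b), the string

u z₁y z₂y ⋯ z_p y v

is accepted exactly when hᵢ ∉ A.

*Case 2: one edge is cyclic and the other is a bridge.* Suppose that the cyclic edge is the lower one, and list A in increasing order. The opposite case is symmetric: exchange aᵢ₋₁ with aᵢ and list A in decreasing order.

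Take a string over a₀, …, a_d that begins with aᵢ₋₁ and leads from q to q. Some power x of this string acts on Q∞ in the same way as xx. Write x = aᵢ₋₁x′, and put B(z) = zx′ for z ∈ Zᵢ ∪ {aᵢ}.

From every state of Q∞ other than q, the string B(z) acts as x. From q there are three possibilities:

- If z < hᵢ, it returns to q.
- If z = hᵢ, it causes rejection.
- If z > hᵢ, it crosses the bridge and ends in a state q₁, independent of z and h, from which q is unreachable.

Let v spell a path to F from the state q₁x, and consider

u B(z₁) ⋯ B(z_p) B(aᵢ) x v.

If hᵢ ∈ A, the automaton returns to q after each block until it reads hᵢ and rejects. If hᵢ ∉ A, it crosses the bridge in the first block whose first letter exceeds hᵢ. It then applies x at least once and arrives at q₁x, so it accepts. This proves the claim, since the lengths of u, v, x and y do not depend on r.

Identify each Zᵢ with {0,1}^r. For each active joint and each of the r coordinates, apply the claim to the set of letters having 0 in that coordinate. The resulting string is accepted exactly when that coordinate of hᵢ is 1. These ρr strings are shattered.

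Both the number of letters and the lengths are O(2^r), so we may take r = log t − O(1). For bounded t the statement is trivial. ∎

**Theorem 1.** *For every fixed transition graph G,*

ρ log t − O(1) ≤ V(𝓛(G)) ≤ ρ log t + O(log log t).

*If ρ = 0, then V(𝓛(G)) = O(m²) with an absolute constant.*

**Proof:** The lower bound is Lemma 3. If r strings are shattered, Lemma 1 gives

r ≤ ρ log t + (ρ + 2m) log(r + 1) + 3m².

For ρ = 0 this forces r = O(m²). In general it forces r = O(log t), and substituting this on the right gives the upper bound. ∎

### 4.2 Positive examples

**Lemma 4.** *With probability at least 5/6, some code decodes to the hull of the sample.*

**Proof:** For each endpoint of a nonempty interval Î(e), name a sample string that has this endpoint as an e-letter.

For Rank, a suitable index exists because a string has at most t distinct letters. For Path, take the index of the run of the named string.

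For Record, we follow the order of decoding and assume that the edges decoded so far carry their hull intervals. These edges bring the named string into the current component C at the correct position and state. If e is cyclic, the e-letters of the string form an initial segment of the list built by Record. Their maximum is therefore the i-th upper record of the list, where i is the number of upper records among the e-letters. The minimum is treated in the same way.

If e leaves C, the decoded cyclic edges carry the string up to its e-letter. This letter is outside the target interval of any cyclic edge at that state, and hence outside its hull interval. So it is the first letter that cannot be read.

It remains to bound the indices. The strings with a given run form a product of intervals. Conditioned on its run, a sample string therefore has e-letters that are independent and uniform in I(e).

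The i-th e-letter is an upper record with probability at most 1/i. Also, the i-th largest letter of I(e) is an upper record only if it appears before all larger letters, and this has probability at most 1/i. Summing in these two ways bounds the expected number of upper records by both 1 + ln ℓ and 1 + ln N, and so by 1 + ln t. The same holds for lower records.

The expected number of records over all edges and sample strings is thus at most 2ms(1 + ln t). By Markov's inequality, it exceeds J with probability at most 1/6. ∎

**Lemma 5.** *HULL meets the requirement of Definition 2 whenever*

(s(J + 1))^{2m} · exp(−ε(s − 2m)/2) ≤ 1/6.

**Proof:** Let L′ be the target slice. Fix the sample positions and the indices that make up a code. The decoded labelling is independent of the other sample strings, of which there are at least s − 2m. If it rejects more than an ε/2 fraction of L′, it survives step 2 with probability at most exp(−ε(s − 2m)/2). By the union bound, with probability at least 5/6 no such labelling survives.

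By Lemma 4, with probability at least 2/3 this holds and the hull also survives. Then |L′ ∖ H| ≤ ε|L′|/2. Moreover |H| ≤ |L′|, because the slice of the hull is contained in L′. Hence |H ∖ L′| ≤ |L′ ∖ H|, and |H △ L′| ≤ ε|L′|. ∎

The lower bounds use a packing argument of the standard kind [20].

**Lemma 6.** *Let 0 < γ < 1, and let L₁, …, L_M be slices of languages in 𝓛, all of the same length j ≤ ℓ and contained in a nonempty finite set U. Suppose that each slice, and the symmetric difference of each two of them, has size at least γ|U|. Then, for ε < γ/2,*

P(𝓛, ε) ≥ log(2M/3) / log(1/γ).

**Proof:** Let Eᵢ be the event that the output H satisfies |H △ Lᵢ| ≤ ε|Lᵢ|. These events are disjoint by the triangle inequality. Any sequence of s strings is at most γ^{−s} times as likely when sampled from Lᵢ as when sampled uniformly from U. For a successful learner,

2M/3 ≤ Σᵢ Pr_{Lᵢ}(Eᵢ) ≤ γ^{−s} Σᵢ Pr_U(Eᵢ) ≤ γ^{−s}. ∎

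In the next two proofs t is sufficiently large. We put g = ⌊t/(3n²)⌋ and Γ = [0, g − 1]. The letter g belongs to Σ but not to Γ. Edges whose labels are not specified are empty.

**Lemma 7.** *If G is exponential, then P(𝓛(G), ε) = Ω(log t) for all sufficiently small ε.*

**Proof:** Let C be a component containing a state with two cyclic edges. Take a shortest path from C to F, call it the *final path*, and let p be its first state. This path is empty if C contains an accepting state.

Let Z be a simple cycle through p, of length α. Since C is not a simple cycle, some cyclic edge e₁ outside Z starts at a state q of Z. Let K consist of Z, the edge e₁, and a shortest path from its target back to Z. Then K is strongly connected. Its only state with two outgoing edges is q, whose other edge we call e₀. Add a shortest path from q₀ to K.

For each integer h with g/3 ≤ h ≤ 2g/3 − 1, define I_h as follows:

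- e₀ receives [0, h − 1], and e₁ receives [h + 1, g − 1];
- the first edge of the final path, if there is one, receives {g};
- all other chosen edges receive Γ.

Let τ₀ be the distance from q₀ to p along the chosen edges, and put τ = τ₀ + αg. Let j be τ plus the length of the final path, so that j ≤ t. Let U consist of the strings of length j whose letters lie in Γ, except that letter τ + 1 is g when the final path is nonempty. The slice L_h of I_h is contained in U. It contains every string of U whose first τ letters lead to p.

All paths between two given states of K have the same length modulo the period of K, and all sufficiently large lengths in that residue class occur. Hence there is a constant W with the following property: every state that can be occupied at time τ − W has a path in K of length exactly W to p.

Take h ≠ h′ and a uniform string of U. We consider three events in turn.

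1. The first τ − W letters avoid h. This has probability at least (1 − 1/g)^τ ≥ 4^{−(n+1)}. On this event I_h has not rejected by time τ − W.

2. The labelling I_{h′} rejects within these letters. Until it rejects, it reads at least one of every n consecutive letters at q. Conditioned on the first event, each letter read at q equals h′ with probability 1/(g − 1), whatever the earlier letters are. Survival requires at least g/(2n) such readings. So the conditional probability of rejection is at least 1 − e^{−1/(2n)}.

3. The next W letters lead I_h to p. Each edge of K has at least g/3 letters, so this has conditional probability at least 3^{−W}.

Thus |L_h ∖ L_{h′}| ≥ γ|U| for a constant γ > 0 depending only on G. There are at least g/4 values of h, and Lemma 6 gives the result. ∎

**Lemma 8.** *If G is polynomial, then P(𝓛(G), ε) = Ω(log log t) for all sufficiently small ε.*

**Proof:** Some cycle C has a state q with a bridge e. Let C′ be a cycle reachable from the target of e, and let α and β be the lengths of C and C′.

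Form a simple accepting path π as follows. Take a shortest path from q₀ to q, then e, then a shortest path to C′. If C′ has an accepting state, continue along C′ to the first one. Otherwise continue by a shortest path to F.

For each power of two h with √g ≤ h ≤ g/4, define I_h as follows:

- the cyclic edge at q receives [2h, g − 1], and e receives [h, 2h − 1];
- the edge by which π leaves C′, if there is one, receives {g};
- all other edges of π, C and C′ receive Γ.

Put T = βg and j = |π| + αT, so that j ≤ t. Let L_h be the slice of I_h. If π ends in C′, put U₀ = Γ^j. Otherwise let U₀ consist of the strings of length j with all letters in Γ except one letter g. This letter stands as far from the end of the string as the edge leaving C′ stands from the end of π.

For 0 ≤ i ≤ T, let xᵢ be the letter at the position that would be read at q after i extra turns around C. For a uniform string of U₀, these letters are independent and uniform in Γ.

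We first find a common superset of the slices. A string of L_h can lie outside U₀ only if C′ has no accepting state and the run ends without entering C′. Such a string lies in Γ^j. It also satisfies xᵢ ≥ 2h ≥ 2√g for all i ≤ T, because a run that takes e at some index i ≤ T has time to reach C′. The number of strings in Γ^j with all xᵢ ≥ 2√g is at most

g^j (1 − 2/√g)^g ≤ g^{j−1} ≤ |U₀|.

So U₀ and all the slices lie in one set U with |U| ≤ 2|U₀|.

Let S_h consist of the strings in U₀ for which the first index i ≤ T with xᵢ < 2h exists and is divisible by β. The probability that this first index equals i decreases with i. Hence

|S_h| ≥ |U₀| · (1 − (1 − 2h/g)^{T+1}) / β ≥ |U₀|/(2β).

Divide S_h into pairs by exchanging the values x and x + h of that first letter, for 0 ≤ x < h. Under I_h, the string with x is rejected at q. The string with x + h takes e, makes (T − i)α/β extra turns around C′, and is accepted.

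For a larger power of two h′, both x and x + h lie in [0, h′ − 1]. No edge of I_{h′} distinguishes them, so I_{h′} accepts both strings of the pair or neither. Consequently

|L_h| ≥ |S_h|/2 and |L_h △ L_{h′}| ≥ |S_h|/2.

Lemma 6 applies with γ = 1/(8β) and M ≥ (log g)/2 − 3. ∎

**Theorem 2.** *For every transition graph G there is ε₀ > 0 such that, for each fixed ε with 0 < ε ≤ ε₀, as t grows,*

- *P(𝓛(G), ε) = O(1) if G is bounded;*
- *P(𝓛(G), ε) = Θ(log log t) if G is polynomial;*
- *P(𝓛(G), ε) = Θ(log t) if G is exponential.*

*The upper bounds hold for every fixed ε and are attained by HULL.*

**Proof:** The inequality in Lemma 5 holds for some

s = O( (m/ε)(log(2m/ε) + Λ) ),

with an absolute constant. Here Λ is m for Path, log log t for Record, and log t for Rank. The lower bounds are Lemmas 7 and 8. ∎

### 4.3 The whole class

We now let the graph be unknown. Let 𝓐(n, k) be the class of languages of k-DFAs with at most n states.

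**Theorem 3.** *Let k ≥ 2.*

*(i) For fixed n and k, V(𝓐(n, k)) = (k − 1) n log t + O(log log t).*

*(ii) If t ≥ (8nk)² and ε < 1/22 is fixed, then P(𝓐(n, k), ε) = Θ(nk log t), with constants depending only on ε.*

**Proof:** There are 2^{O(nk log 2n)} graphs to consider, and each has ρ ≤ (k − 1)n. Let G\* be a cycle of n accepting states in which every edge is replaced by k parallel edges. Then ρ(G\*) = (k − 1)n.

For (i), sum the bound of Lemma 1 over all the graphs and argue as in Theorem 1. The lower bound is Lemma 3 for G\*.

For the upper bound in (ii), let a code also name the graph, and decode it with Rank, which recovers the hull on every graph. The union bound in Lemma 5 gains the factor 2^{O(nk log 2n)}. Since t ≥ nk, a sample of size O((nk/ε) log(t/ε)) suffices.

For the lower bound, put ζ = n⌊t/(nk)⌋ and d = (k − 1)n. Let Γ be an interval made of k − 1 blocks of ζ letters each. At each state of G\*, remove one letter from each block and give the k remaining intervals of Γ to the edges. These labellings are indexed by vectors h ∈ {1, …, ζ}^d.

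Their slices L_h of length ζ lie in U = Γ^ζ, and

|L_h| = (1 − 1/ζ)^ζ |U| ≥ |U|/4.

Suppose that h and h′ differ in at least d/2 coordinates. Each state reads ζ/n letters of a string. A uniform string of L_h therefore lies in L_{h′} with probability at most

exp(−(d/2)(ζ/n)/|Γ|) = e^{−1/2}.

Hence |L_h △ L_{h′}| ≥ (1 − e^{−1/2})|U|/4 ≥ |U|/11.

At most 2^d ζ^{d/2} vectors differ from a given vector in fewer than d/2 coordinates. Greedy selection thus gives at least (√ζ/2)^d vectors that pairwise differ in at least d/2 coordinates. Since ζ ≥ t/(2k) ≥ 4√t, this number is at least t^{d/4}. Lemma 6 with γ = 1/11 completes the proof. ∎

## 5. DISCUSSION

The results separate chosen examples from random ones. A characteristic set can be independent of the alphabet for every graph [5]. With random strings of unrestricted length, the sample size is independent of the alphabet only when no accepting path can go around two different cycles.

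A finite set of strings uses only finitely many letters, so Theorem 1 also settles infinite totally ordered alphabets. With unrestricted lengths, 𝓛(G) has finite VC dimension over such an alphabet exactly when ρ = 0.

For finite alphabets the cost is modest. Doubling the resolution of the letters adds ρ to the leading term of the dimension, until N reaches the length of the strings. Edges that close no cycle contribute only when they start on one cycle and lead toward another. Left-to-right models, which pass through a sequence of repeated phases, have graphs that are not exponential. For them O(log log t) uniform positive examples suffice. This improvement over Theorem 1 comes from the distribution: random letters produce few records, whereas the strings in Case 2 of Lemma 3 are arranged to produce many.

Theorems 1 and 2 do not rely on the learner knowing the graph. The counting in the proof of Theorem 3 applies to any fixed finite family of graphs. The rates are then those of the largest ρ and the fastest growth type in the family.

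The lower bounds for individual graphs do use letters that have no edge. If the intervals must cover the alphabet at every state, the upper bounds remain valid but need not be attained for a given graph. For the whole class the logarithm remains, since a rejecting state turns any k-DFA into a complete automaton with at most 2k + 1 edges per state.

## 6. CONCLUSION AND FUTURE WORK

For k-DFAs over a totally ordered alphabet, we have found the leading term of the VC dimension for every transition graph. We have also shown that, at small fixed error, learning from uniform positive examples of one length has exactly three rates: constant, doubly logarithmic and logarithmic.

It remains to find the coefficient that replaces ρ for complete automata and for partially ordered alphabets. It also remains to determine which families of graphs allow these sample sizes with a running time polynomial in n and k.
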